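# On the global stability of Oja's algorithm and GROUSE in Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace tracker runs indefinitely, so it must recover from whatever state earlier data have left it in. We prove that Oja's algorithm does so without an eigengap, stationarity, or random initialization. The data are fully observed and consist of an arbitrary bounded signal sequence plus independent white Gaussian noise. For every rank, and all deterministic step sizes bounded away from zero, two runs on the same data approach each other exponentially fast from any two initializations. The time constant is an explicit polynomial in the dimension, the signal-to-noise ratio, and the inverse step size. On pure noise it is optimal up to an absolute constant when the step is small or the rank is large. The result also holds for GROUSE when its step size is matched to Oja's by the formula of Balzano (2022), which includes the greedy step as a limit. The matching is essential. We give a two-dimensional stream on which, for small steps and small noise, every smooth step rule that departs from the formula at second order keeps two runs apart for a time exponential in the signal-to-noise ratio. Constant-step GROUSE is one such rule.

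## 1 INTRODUCTION

Oja's algorithm (Oja, 1982) and GROUSE (Balzano et al., 2010) are often used on data whose principal subspace changes over time. Their convergence theory mostly concerns identically distributed data and an initialization that is either random or already accurate. In tracking, the initialization for the next stretch of data is the output of the previous one, and it may lie at a saddle point of the new objective. Eigenvalues may also cross, so that there is no eigengap. A basic question is therefore whether these algorithms forget their past on such streams, and how long this takes.

Balzano (2022) showed that Oja's algorithm, GROUSE, and a projected gradient method (PGF) produce the same subspaces once their step sizes are suitably matched. We use the geometry behind this equivalence to answer the question for fully observed signals in white Gaussian noise. Suppose the noise has variance $\sigma^2$ per coordinate in $\mathbb R^d$, the signal has norm at most $\rho\sigma$ and is independent of the noise, and Oja's step sizes are deterministic and at least $\eta$. We show that any two runs merge exponentially fast, with a time constant of order at most

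$$\left(\frac1{\eta\sigma^2}+(d+\rho^2)(1+\rho)\right)^2 .$$

The signal may change arbitrarily at every step, and the algorithms are neither restarted nor perturbed. Consequently, an accuracy guarantee proved from a favorable initialization over a sufficiently long window holds from every initialization.

We also show that the step size formula in the equivalence matters. If GROUSE or PGF uses a small constant step instead, its memory can be exponentially long in $\rho^2$.

## 2 PROBLEM FORMULATION

We track a $k$-dimensional subspace of $\mathbb R^d$, $0<k<d$, represented by a matrix $U$ with orthonormal columns. The distance between two subspaces is the sine of their largest principal angle,

$$\operatorname{dist}(U,U')=\|UU^T-U'U'^T\|_2 .$$

Its square root is also a metric. Unless stated otherwise, $C$ and $c$ denote positive absolute constants whose values may change.

**Assumption 1.** *The data are $x_t=a_t+\sigma z_t$, where $\sigma>0$, $z_t\sim\mathcal N(0,I_d)$, and all the vectors $a_t,z_t$ are independent. For every $t$,*

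$$\|\mathbb E\,a_ta_t^T\|_2\le\rho^2\sigma^2,\qquad(\mathbb E\|x_t\|^8)^{1/4}\le\beta\sigma^2 .$$

Necessarily $\beta\ge d$. The laws of the $a_t$ need not be related to one another. There are two main examples.

* Any deterministic signal with $\|a_t\|\le\rho\sigma$ qualifies, with $\beta=2\rho^2+5d$. By conditioning, Theorem 1 below then also covers any dependent signal process that obeys this bound and is independent of the noise.
* Independent vectors $x_t\sim\mathcal N(0,\Sigma_t)$ with $\sigma^2I\preceq\Sigma_t\preceq(1+\rho^2)\sigma^2I$ qualify, with $\beta=4\sup_t\operatorname{Tr}\Sigma_t/\sigma^2$. This includes spiked models whose planted subspace moves arbitrarily.

### 2.1 Related Work

For identically distributed data, Allen-Zhu and Li (2017) and Huang et al. (2021) prove convergence of Oja's algorithm from a random start. Zhang and Balzano (2016) do so for GROUSE on low-rank data, and Wang et al. (2018) find a common high-dimensional limit of the two methods. For changing data, Bienstock et al. (2022) assume an eigengap and slow drift, while Price and Xun (2024) treat adversarial streams with a large ratio between the top two eigenvalues. Regret bounds with linear memory appear in the preprint *Nearly Optimal Online PCA with Linear Memory* (2026). These works bound estimation error or regret. We bound the dependence on the initial state, uniformly over that state. For linear adaptive filters, stability of this kind is the usual foundation of tracking analysis (Guo and Ljung, 1995).

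The closest results concern random matrix products. Contraction of i.i.d. products, without explicit rates, is classical (Le Page, 1982; Guivarc'h and Raugi, 1985). Goldsheid (2022) and Gorodetski and Kleptsyn (2022) prove qualitative growth theorems for non-stationary products. Bednarski et al. (2025) show that perturbing bounded matrices by noise of size $\epsilon$ separates consecutive singular values of their product at an exponential rate of order $\epsilon^2$. Their noise must have a density on all $d^2$ entries, and their constant depends on that density. Oja's factors lie in a $d$-dimensional family, so their theorem does not apply. We handle this degenerate noise, make the dependence on dimension explicit, and control every prescribed initialization at every finite time.

The circles in our proof are the "miniflags" of Bednarski et al. (2025), and the idea of measuring a spectral gap by distortion along them is theirs and Lessa's (2021). We replace their entropy argument with an inequality for a function and its gradient together. This device is in the spirit of Hairer and Mattingly (2006) and Villani (2009).

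## 3 ALGORITHMS AND RESULT

Algorithm 1 lists the three updates, with $\Pi$ denoting orthonormalization. PGF is the matrix Krasulina method of Tang (2019).

> **Algorithm 1** Oja's algorithm, PGF, and GROUSE
>
> For $t=0,1,\dots$, set $w_t=U_t^Tx_t$, $p_t=U_tw_t$, and $r_t=x_t-p_t$. If $w_t=0$ or $r_t=0$, keep $U_t$. Otherwise apply one of the following.
>
> Oja: $\;U_{t+1}=\Pi(U_t+\eta_tx_tw_t^T)$.
>
> PGF: $\;U_{t+1}=\Pi(U_t+\gamma_tr_tw_t^T)$.
>
> GROUSE: $\;U_{t+1}=U_t+\Big((\cos\omega_t-1)\frac{p_t}{\|p_t\|}+\sin\omega_t\frac{r_t}{\|r_t\|}\Big)\frac{w_t^T}{\|w_t\|}$, where $\omega_t=\theta_t\|r_t\|\|w_t\|$.

By Balzano (2022, Theorem 1), the three updates have the same span when

$$\gamma_t=\frac{\eta_t}{1+\eta_t\|w_t\|^2},\qquad\omega_t=\arctan(\gamma_t\|r_t\|\|w_t\|).\tag{1}$$

We call these the *matched* step sizes. We allow $\eta_t=\infty$, meaning $\gamma_t=1/\|w_t\|^2$. This is the greedy GROUSE step.

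**Theorem 1.** *Let Assumption 1 hold, let $\eta>0$, and fix deterministic step sizes $\eta_t\in[\eta,\infty]$. Define*

$$\tau=\left(\frac1{\eta\sigma^2}+\beta(1+\rho)\right)^2 .$$

*Run Oja's algorithm, or GROUSE or PGF with matched step sizes, on the same data from any two fixed initializations $U_0,U_0'$. Then for all $T\ge0$,*

$$\mathbb E\sqrt{\operatorname{dist}(U_T,U_T')}\le Ck\,\tau^{1/4}e^{-cT/\tau}\sqrt{\operatorname{dist}(U_0,U_0')}.\tag{2}$$

The proof gives $C=11$ and $c=10^{-6}$, which we have not optimized.

Both descriptions of the update enter the argument. GROUSE moves along closed geodesics on which one basis vector rotates and the others stay fixed. Oja's update applies the linear map $I+\eta_tx_tx_t^T$, and linear maps carry these circles onto one another. All the circles have the same length, so the stretching factor of any number of updates has average exactly one along each circle. We will show that noise forces this factor to fluctuate. Its square root then has an exponentially small mean.

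To make this precise, write an invertible $d\times d$ matrix as $X=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal. Define

$$J(X)=R_{k+1,k+1}/R_{kk}.$$

Let $O_\alpha$ be the rotation by $\alpha$ in the coordinate plane $(k,k+1)$. As $\alpha$ runs over $[0,\pi]$, the span of the first $k$ columns of $QO_\alpha$ traces one of the circles.

**Lemma 1.** *For $X=QR$ there is an increasing diffeomorphism $\psi$ of $[0,\pi]$ such that $XO_\alpha$ has orthogonal factor $QO_{\psi(\alpha)}$, and*

$$\psi'(\alpha)=J(XO_\alpha),\qquad\sin\psi(\alpha)=\sin\alpha\,\sqrt{J(X)J(XO_\alpha)}.\tag{3}$$

*Proof.* Let $B$ be the $2\times2$ block of $R$ in rows and columns $k,k+1$. Put $b=B(\cos\alpha,\sin\alpha)^T$ and let $\psi(\alpha)$ be its argument. Then $\psi(0)=0$, $\psi(\pi)=\pi$, and $\psi'=\det B/\|b\|^2$. The matrix $O_\psi^TRO_\alpha$ is upper triangular with positive diagonal, and its diagonal entries in positions $k,k+1$ are $\|b\|$ and $\det B/\|b\|$. This identifies the orthogonal factor and gives the first identity. The second follows from $\sin\psi=B_{22}\sin\alpha/\|b\|$ and $J(X)=B_{22}/B_{11}$. □

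Say that a function on invertible matrices has *degree $p$* if $f(XR)=J(R)^pf(X)$ for every upper triangular $R$ with positive diagonal. Let $\mathcal F$ be the space of real $C^1$ functions of degree $1/2$. It contains $\sqrt J$. For $f\in\mathcal F$, define matrices $\Gamma_f$ and $K_f$ by

$$\langle\Gamma_f(X),Y\rangle=\frac{d}{ds}f\big((I+sY)X\big)\Big|_{s=0},\qquad K_f=\Gamma_f-\Gamma_f^T .$$

Thus $K_f$ records the derivatives of $f$ under rotations. For antisymmetric $K$ write $|K|^2=\sum_{i>j}K_{ij}^2=\frac12\|K\|_F^2$. We work with the energy

$$\mathcal E_f=f^2+\varepsilon|K_f|^2,\qquad\varepsilon=\frac{\beta}{2500\,\tau}\le1 .$$

Since $\Gamma_f$ has degree $1/2$, the energy has degree one.

**Lemma 2.** *Let $x=a+\sigma z$ satisfy Assumption 1, let $\eta\le\nu<\infty$, and put $L_x=I+\nu xx^T$. For $f\in\mathcal F$ define $\mathcal Tf(X)=\mathbb Ef(L_xX)$. Then $\mathcal Tf\in\mathcal F$, and with $c_0=1/(4\cdot10^5)$,*

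$$\mathcal E_{\mathcal Tf}(X)\le(1-c_0/\tau)\,\mathbb E\,\mathcal E_f(L_xX)\qquad\text{for all }X.\tag{4}$$

*Proof.* Appendix A verifies that $\mathcal Tf\in\mathcal F$ and justifies the differentiations and integrations by parts below. Both sides of (4) have degree one, so we may take $X=Q$ orthogonal. Since $L_xQ=QL_{Q^Tx}$, replacing $f$ by $f(Q\,\cdot)$ and $x$ by $Q^Tx$ reduces the claim to $X=I$.

Put $\lambda=1+\nu\|x\|^2$ and

$$\varphi=f(L_x),\qquad u=\nabla_x\varphi,\qquad K=K_f(L_x),\qquad H=\varphi D+\operatorname{low}(K).$$

Here $D=\frac12(e_{k+1}e_{k+1}^T-e_ke_k^T)$, and $\operatorname{low}$ keeps the strictly lower triangular part. A bar denotes expectation. Appendix A derives the two identities

$$K_{\mathcal Tf}(I)=\bar K-M,\qquad M=\mathbb E(ux^T-xu^T),\tag{5}$$

$$Nu=\nu\,(H+H^T/\lambda)\,x.\tag{6}$$

In (6), $N$ is a smooth matrix function of $x$ that does not depend on $f$ and satisfies

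$$\|N\|_2\le3\lambda,\qquad\|\partial N/\partial x_i\|_2\le6\nu\|x\|.\tag{7}$$

Define

$$V_1=\mathbb E(\varphi-\bar\varphi)^2,\qquad V_2=\mathbb E|K-\bar K|^2,\qquad V=V_1+\varepsilon V_2,\qquad m=\|\bar H\|_F .$$

Then

$$m^2=\tfrac12\bar\varphi^2+|\bar K|^2,\qquad\mathbb E\,\mathcal E_f(L_x)=\bar\varphi^2+\varepsilon|\bar K|^2+V.\tag{8}$$

*Step 1: the variance controls the mean.* Let $y=\bar Hz$, so that $\mathbb E\|y\|^4\le3m^4$. Take the inner product of (6) with $y$ and then the expectation. On the right, split $H$ into $\bar H$ and $H-\bar H$.

For the first part, Gaussian integration by parts in $z$ gives

$$\mathbb E\,y^T(\bar H+\bar H^T/\lambda)x=\sigma\,\mathbb E\left[m^2+\frac{\operatorname{Tr}(\bar H^2)}\lambda-\frac{2\nu}{\lambda^2}x^T\bar H^2x\right]\ge\frac{\sigma m^2}2 .$$

The inequality holds because $2\nu\|x\|^2/\lambda^2\le1/2$, and because $\bar H$ is triangular, so that $\operatorname{Tr}(\bar H^2)\ge0$. By Cauchy–Schwarz, the second part has absolute value at most

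$$2\,\mathbb E\big[\|y\|\|x\|\|H-\bar H\|_F\big]\le3\sigma\sqrt\beta\,m\,(\sqrt{V_1}+\sqrt{V_2}).$$

For the left side, put $v=N^Ty$ and $S=z^Tv-\operatorname{div}_zv$. Integration by parts gives $\mathbb ES=0$ and

$$\mathbb E\,v^Tu=\sigma^{-1}\mathbb E[(\varphi-\bar\varphi)S].$$

We apply, conditionally on $a$, the Gaussian divergence inequality $\mathbb ES^2\le\mathbb E\|v\|^2+\mathbb E\|\nabla_zv\|_F^2$ (Nualart, 2006, Section 1.3). By (7),

$$\|v\|\le3\lambda\|y\|,\qquad\|\nabla_zv\|_F\le3\lambda m+6\nu\sigma\sqrt d\,\|x\|\|y\| .$$

Let $\Lambda=1+\nu\beta\sigma^2$, so that $(\mathbb E\lambda^4)^{1/4}\le\Lambda$. Since $d\le\beta$, these two quantities have $L^2$ norms at most $4\Lambda m$ and $11\Lambda m$. Hence $(\mathbb ES^2)^{1/2}\le12\Lambda m$. Combining the three estimates,

$$\frac{\nu\sigma m^2}2\le\frac{12\Lambda m}\sigma\sqrt{V_1}+3\nu\sigma\sqrt\beta\,m(\sqrt{V_1}+\sqrt{V_2}).$$

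Both $\Lambda/(\nu\sigma^2)$ and $\sqrt\beta$ are at most $\sqrt\tau$, and $\beta=2500\tau\varepsilon$. Therefore

$$m\le30\sqrt{\tau V_1}+300\sqrt{\tau\varepsilon V_2}\le302\sqrt{\tau V}.\tag{9}$$

*Step 2: the correction $M$ is small.* Let $\Omega$ be antisymmetric with $|\Omega|=1$. The vector field $\Omega x$ has zero divergence and $z^T\Omega z=0$, so

$$\sum_{i>j}\Omega_{ij}M_{ij}=\mathbb E\,u^T\Omega x=\sigma^{-1}\mathbb E[(\varphi-\bar\varphi)\,z^T\Omega a].$$

Also $\mathbb E(z^T\Omega a)^2=\mathbb E\|\Omega a\|^2\le2\rho^2\sigma^2$. Thus $|M|\le\rho\sqrt{2V}$. Using $|\bar K|\le m$, (9), and $\beta\rho\le\sqrt\tau$, we get

$$2\varepsilon|\bar K||M|+\varepsilon|M|^2\le\frac{604\sqrt2+2}{2500}\,V\le\frac V2 .$$

*Step 3: conclusion.* By (5), (8), and Step 2,

$$\mathcal E_{\mathcal Tf}(I)=\bar\varphi^2+\varepsilon|\bar K-M|^2\le\mathbb E\,\mathcal E_f(L_x)-V/2 .$$

By (8) and (9), $\mathbb E\,\mathcal E_f(L_x)\le2m^2+V\le2\cdot10^5\,\tau V$. Together these give (4). □

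*Proof of Theorem 1.* By the equivalence it suffices to treat Oja's algorithm. Suppose first that all steps are finite. Then $\operatorname{span}U_T=\operatorname{span}F_TU_0$, where

$$F_T=(I+\eta_{T-1}x_{T-1}x_{T-1}^T)\cdots(I+\eta_0x_0x_0^T).$$

For $f\in\mathcal F$ define

$$\|f\|_*^2=\sup_X\frac1\pi\int_0^\pi\mathcal E_f(XO_\alpha)\,d\alpha .$$

If $X=QR$, then $\mathcal E_f(XO_\alpha)=\psi'(\alpha)\mathcal E_f(QO_{\psi(\alpha)})$ by Lemma 1. The integral is therefore the same at $X$ and at $Q$, and the supremum may be taken over orthogonal matrices. The function $\sqrt J$ equals one there. It is also invariant under left multiplication by rotations, so $K_{\sqrt J}=0$ and $\|\sqrt J\|_*=1$.

Integrating (4) along $XO_\alpha$ gives $\|\mathcal Tf\|_*^2\le(1-c_0/\tau)\|f\|_*^2$. Let $\mathcal T_t$ be the operator for step $t$. By independence,

$$h(X):=\mathbb E\sqrt{J(F_TX)}=(\mathcal T_0\cdots\mathcal T_{T-1}\sqrt J)(X),\qquad\|h\|_*^2\le e^{-c_0T/\tau}.\tag{10}$$

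The gradient term in the energy turns this average into a pointwise bound. Fix an orthogonal $Q$ and let $\ell(\alpha)=h(QO_\alpha)$. Then $|\ell'(\alpha)|\le|K_h(QO_\alpha)|$, so

$$h(Q)^2\le\frac1\pi\int_0^\pi\ell^2+2\int_0^\pi|\ell\ell'|\le(1+\pi\varepsilon^{-1/2})\|h\|_*^2 .$$

Since $\beta\ge2$, it follows that

$$h(Q)\le11\,\tau^{1/4}e^{-c_0T/(2\tau)}\qquad\text{for every orthogonal }Q.\tag{11}$$

Suppose that $U_0$ and $U_0'$ have exactly one nonzero principal angle $\alpha$. They are spanned by the first $k$ columns of $Q$ and $QO_\alpha$ for some orthogonal $Q$. Lemma 1 with $X=F_TQ$ gives $\operatorname{dist}(U_T,U_T')=\sin\psi(\alpha)$. By (3) and Cauchy–Schwarz,

$$\mathbb E\sqrt{\operatorname{dist}(U_T,U_T')}\le\sqrt{\sin\alpha}\,\sqrt{h(Q)h(QO_\alpha)} .$$

For a general pair, pass from $U_0$ to $U_0'$ by rotating one principal vector at a time. This takes at most $k$ moves of the kind just considered, each with $\sin\alpha\le\operatorname{dist}(U_0,U_0')$. The triangle inequality and (11) give (2).

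Finally, replace any infinite steps by a finite value $n\ge\eta$. The PGF form of the update is continuous in $1/\eta_t\ge0$ and in the current subspace wherever $w_t\ne0$. Along each limiting run $w_t\ne0$ almost surely, because $x_t$ has a density and is independent of $U_t$. The runs therefore converge almost surely as $n\to\infty$, and (2) follows by bounded convergence. □

## 4 CONSEQUENCES OF STABILITY

Proofs for this section are in Appendices B and C.

### 4.1 From local to global guarantees

Both corollaries here are under the hypotheses of Theorem 1. The first allows an analysis to assume that the algorithm was restarted at a convenient subspace, such as the true one.

**Corollary 1.** *Let $\delta,p\in(0,1)$ and $T-s\ge C\tau\log(k\tau/(\delta p))$, where $s\ge0$. Suppose that a run started at time $s$ from some fixed subspace is, at time $T$, within distance $\delta$ of a target $\bar U_T$ with probability at least $1-p$. Then the run from any fixed $U_0$ satisfies $\operatorname{dist}(U_T,\bar U_T)\le2\delta$ with probability at least $1-2p$.*

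The second shows that errors in the updates, such as rounding errors, do not accumulate without bound. Write $\Phi_t$ for the exact update at time $t$.

**Corollary 2.** *Let $\tilde U_t$ be random subspaces with $\tilde U_0=U_0$. Suppose that, for each $t$, the future data $(x_s)_{s\ge t}$ are independent of $(\tilde U_0,\dots,\tilde U_t,x_0,\dots,x_{t-1})$, and that $\mathbb E\operatorname{dist}(\tilde U_{t+1},\Phi_t(\tilde U_t))\le\xi$. Then*

$$\sup_T\,\mathbb E\sqrt{\operatorname{dist}(\tilde U_T,U_T)}\le Ck\,\tau^{5/4}\sqrt\xi .$$

### 4.2 Singular value gaps and optimality of the rate

Oja's product develops gaps between all of its singular values $s_1\ge\dots\ge s_d$, even when the data have no eigengap.

**Corollary 3.** *Under the hypotheses of Theorem 1 with finite steps, for every $0<k<d$,*

$$\mathbb E\sqrt{s_{k+1}(F_T)/s_k(F_T)}\le C\sqrt d\,e^{-cT/\tau}.$$

Neither the quadratic dependence of $\tau$ on $1/(\eta\sigma^2)$ nor its quadratic dependence on $d$ can be improved in general.

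**Proposition 1.** *Let $a_t=0$ and $\eta_t=\eta<\infty$. Take $\rho=0$ and $\beta=d+3$, so that $\tau=(1/(\eta\sigma^2)+d+3)^2$. Suppose that $\eta\sigma^2d\le1$ or $k\ge\max\{6,d/2\}$. Then there are initializations for which*

$$\mathbb E\sqrt{\operatorname{dist}(U_T,U_T')}\ge e^{-CT/\tau}\qquad\text{for all }T.$$

### 4.3 Step sizes that are not matched

For small steps, (1) reads $\gamma_t=\eta_t-\eta_t^2\|w_t\|^2+\cdots$, and it is tempting to drop the correction. Consider PGF with a general rule

$$\gamma_t=\gamma\,g(\gamma\|w_t\|^2,\gamma\|x_t\|^2),\tag{12}$$

where $g$ is $C^2$ near the origin and $g(0,0)=1$. Set $\kappa=1+\partial_1g(0,0)$. By (1), the three algorithms with constant step $\gamma$ correspond to the following rules.

| Constant step | $g(p,q)$ near the origin | $\kappa$ |
|---|---|---|
| Oja | $1/(1+p)$ | $0$ |
| PGF | $1$ | $1$ |
| GROUSE | $\tan\sqrt{p(q-p)}\big/\sqrt{p(q-p)}$ | $1$ |

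**Theorem 2.** *Let $d=2$ and $k=1$, and let $x_t=a_t+\sigma z_t$ with $a_t$ alternating between $e_1$ and $e_2$. Suppose $\kappa\ne0$. There are positive constants $\gamma_0,\sigma_0,C,c$, depending only on $g$, and two initializations with the following property. For all $0<\gamma\le\gamma_0$, $0<\sigma\le\sigma_0$, and $T$, the two runs of rule (12) satisfy*

$$\mathbb P\Big(\operatorname{dist}(U_t,U_t')\ge\tfrac1{\sqrt2}\text{ for all even }t\le T\Big)\ge1-C(1+\gamma^2T)\,e^{-c/\sigma^2}.$$

On this stream, constant-step GROUSE and PGF remember their initialization for order $\gamma^{-2}e^{c/\sigma^2}$ steps. Oja's algorithm with the same step has $\tau\le C\gamma^{-2}\sigma^{-6}$ by Theorem 1. Among the rules (12), agreement with the matched formula in its second-order dependence on $\|w_t\|$ is thus necessary for a polynomial stability bound.

## 5 DISCUSSION AND CONCLUSION

For fully observed bounded signals in independent Gaussian noise, Oja's algorithm with deterministic steps bounded away from zero is globally exponentially stable at an explicit rate. GROUSE and PGF inherit this property through the matched step size, and they can lose it with a constant step. The matched step uses only quantities that these algorithms already compute, so our results give a reason to prefer it for tracking.

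Stability says that the output is determined by the recent data. It does not by itself bound the error to a target, which must be supplied separately as in Corollary 1. Our rate is a worst-case rate, and we expect faster forgetting under an eigengap. We do not know whether its dependence on $\rho$ is optimal.

The proof uses the linearity of Oja's update and the rotation invariance of the noise. It does not cover signals that adapt to past noise. It also does not cover missing or compressed data, where imputation destroys linearity. Theorem 2 shows that a small departure from linearity can already matter, so that case will need a further idea.

# Supplementary Material

## A GRADIENT CALCULATIONS

We use the notation of Lemma 2 and write $L=L_x$.

**Regularity.** Both $f$ and $\Gamma_f$ have degree $1/2$ and are bounded on the orthogonal group. Also, $J(X)$ is at most the condition number of $X$. The function $X\mapsto f(LX)$ belongs to $\mathcal F$. Its gradient matrix is $L\Gamma_f(LX)L^{-1}$, because $L(I+sY)X=(I+sLYL^{-1})LX$ and $L$ is symmetric. This function and its gradient are $O(\lambda^{1/2})$ and $O(\lambda^{3/2})$, locally uniformly in $X$. Dominated convergence gives $\mathcal Tf\in\mathcal F$ and

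$$\Gamma_{\mathcal Tf}(I)=\mathbb EG,\qquad G:=L\Gamma_f(L)L^{-1}.$$

Formula (15) below gives $\|u\|=O(1+\|x\|^4)$. Thus $\varphi$ and $u$ grow polynomially, and integration by parts in $z$ is valid conditionally on $a$. The eighth moment in Assumption 1 makes all the resulting terms integrable.

**Triangular structure.** For upper triangular $Y$, the degree condition gives $\langle G,Y\rangle=\varphi\,(Y_{k+1,k+1}-Y_{kk})/2$. Hence $G$ is lower triangular with diagonal $\varphi D$:

$$G=\varphi D+\operatorname{low}(G-G^T).\tag{13}$$

**Rotating the data.** For antisymmetric $\Omega$ we have $e^{s\Omega}L_x=L_{e^{s\Omega}x}\,e^{s\Omega}$. Applying $f$ and differentiating at $s=0$ gives $\langle\Gamma_f(L),\Omega\rangle=u^T\Omega x+\langle G,\Omega\rangle$. Therefore

$$K=G-G^T+ux^T-xu^T.\tag{14}$$

Taking expectations proves (5).

**Moving the data.** Moving $x$ in direction $e$ changes $L$, to first order, by $LY$ with $Y=\nu L^{-1}(ex^T+xe^T)$. So $u^Te=\langle G,Y\rangle$, and

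$$u=\nu(L^{-1}Gx+G^Tx/\lambda).\tag{15}$$

In particular $x^Tu=2\nu\,x^TGx/\lambda$. Substituting $L^{-1}=I-\nu xx^T/\lambda$ in (15) yields

$$u+\tfrac\nu2xx^Tu=\nu(G+G^T/\lambda)x .$$

For $b\in\mathbb R^d$ let $A(b)=\operatorname{low}(bx^T-xb^T)$. Equations (13) and (14) say that $G=H-A(u)$. Hence (6) holds with

$$Nb=b+\tfrac\nu2xx^Tb+\nu\big(A(b)+A(b)^T/\lambda\big)x .$$

The matrix $A(b)$ is bilinear in $b$ and $x$, and $\|A(b)\|_F\le\|b\|\|x\|$. This gives $\|N\|_2\le1+\frac52\nu\|x\|^2\le3\lambda$. By the product rule,

$$\|\partial N/\partial x_i\|_2\le\nu\|x\|\Big(1+2+\frac2\lambda+\frac{2\nu\|x\|^2}{\lambda^2}\Big)\le6\nu\|x\| .$$

This proves (7).

## B THEORETICAL DETAILS

*Proof of Corollary 1.* Condition on $U_s$ and apply Theorem 1 from time $s$. By Markov's inequality, the original and restarted runs are more than $\delta$ apart at time $T$ with probability at most $Ck\tau^{1/4}e^{-c(T-s)/\tau}/\sqrt\delta\le p$. A union bound finishes the proof. □

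*Proof of Corollary 2.* Let $W_t$ be the result of applying the exact updates from time $t$ to time $T$ to $\tilde U_t$. Then $W_0=U_T$ and $W_T=\tilde U_T$. The subspaces $W_t$ and $W_{t+1}$ are the ends of two exact runs started at time $t+1$ from $\Phi_t(\tilde U_t)$ and $\tilde U_{t+1}$. This pair is independent of the later data. Theorem 1 and Jensen's inequality give

$$\mathbb E\sqrt{\operatorname{dist}(W_t,W_{t+1})}\le Ck\tau^{1/4}e^{-c(T-1-t)/\tau}\sqrt\xi .$$

Now sum over $t$. □

*Proof of Corollary 3.* Write $F=F_T$. Let $Q$ be a Haar orthogonal matrix independent of $F$, with columns $q_i$. Since $QO_\alpha$ is also Haar, (10) gives

$$\mathbb E\sqrt{J(FQ)}\le\|h\|_*\le e^{-c_0T/(2\tau)}.$$

Let $R$ be the triangular factor of $FQ$, and let $\mathcal U=\operatorname{span}(q_1,\dots,q_k)$. By the Courant–Fischer theorem, some unit $v\in\mathcal U$ has $\|Fv\|\le s_k$. The distance from $Fv$ to $\operatorname{span}(Fq_1,\dots,Fq_{k-1})$ equals $|v^Tq_k|R_{kk}$, so $|v^Tq_k|R_{kk}\le s_k$.

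Let $P$ be the orthogonal projector onto $F\mathcal U$. The matrix $(I-P)F$ vanishes on $\mathcal U$, and it has norm at least $s_{k+1}$ because $PF$ has rank $k$. A top right singular vector $v'$ therefore lies in $\mathcal U^\perp$, and

$$R_{k+1,k+1}=\|(I-P)Fq_{k+1}\|\ge s_{k+1}|v'^Tq_{k+1}| .$$

Thus $J(FQ)\ge(s_{k+1}/s_k)\,|v^Tq_k|\,|v'^Tq_{k+1}|$, where $v,v'$ can be chosen as functions of $F$ and $\mathcal U$. Given $F$ and $\mathcal U$, the vectors $q_k,q_{k+1}$ are independent and uniform on the unit spheres of $\mathcal U$ and $\mathcal U^\perp$. A coordinate $\zeta$ of a uniform unit vector in $\mathbb R^n$ satisfies $\mathbb E|\zeta|^{1/2}\ge cn^{-1/4}$. The claim follows. □

*Proof of Proposition 1.* The choice of $\beta$ is valid because $\mathbb E\|z\|^8=d(d+2)(d+4)(d+6)\le(d+3)^4$. Start from the first $k$ columns of $I$ and of $O_{\pi/2}$. As in Newman (1986), rotation invariance makes $\log J(F_TQ)$ a sum of $T$ independent copies of $\log J(L)$, for any fixed orthogonal $Q$, where $L=I+\eta\sigma^2zz^T$. By (3),

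$$\mathbb E\log\operatorname{dist}(U_T,U_T')=T\,\mathbb E\log J(L).$$

By Jensen's inequality it suffices to prove $-\mathbb E\log J(L)\le C/\tau$.

Let $b=\eta\sigma^2(2+\eta\sigma^2\|z\|^2)$, so that $L^2=I+bzz^T$. The triangular factor of $L$ satisfies $\prod_{i\le j}R_{ii}^2=1+b\sum_{i\le j}z_i^2$. With $q=1/b+\sum_{i<k}z_i^2$, this gives

$$J(L)^2=\frac{q\,(q+z_k^2+z_{k+1}^2)}{(q+z_k^2)^2}.$$

Exchanging $z_k$ and $z_{k+1}$ leaves $q$ unchanged, so

$$-\mathbb E\log J(L)=\frac12\mathbb E\log\left(1+\frac{z_k^2z_{k+1}^2}{q(q+z_k^2+z_{k+1}^2)}\right)\le\frac12\mathbb E\frac{z_k^2z_{k+1}^2}{q^2}.$$

If $\eta\sigma^2d\le1$, then $1/q\le\eta\sigma^2(2+\|z\|^2/d)$, and the right side is at most $C\eta^2\sigma^4\le C/\tau$. Otherwise $k\ge\max\{6,d/2\}$. Using $q\ge\sum_{i<k}z_i^2$, the right side is then at most $1/(2(k-3)(k-5))\le C/d^2\le C/\tau$. □

## C UNMATCHED STEP SIZES

*Proof of Theorem 2.* Constants here may depend on $g$, and $\gamma_0,\sigma_0\le1$ are taken sufficiently small.

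Group the data into pairs $x^{(1)},x^{(2)}$ with means $e_1,e_2$, and let $\sigma z\in\mathbb R^4$ be the noise in a pair. Replace $\sigma z$ by its projection $\zeta$ onto the ball of radius $\gamma^{-1/4}$. This changes a given pair with probability at most

$$4\exp\big(-\gamma^{-1/2}/(4\sigma^2)\big)\le C\gamma^2e^{-1/(8\sigma^2)} .$$

It therefore suffices to prove the theorem for the modified data. The vector $\zeta$ is centered and isotropic. Moreover $\gamma\|x^{(i)}\|^2\le C\sqrt\gamma$, so $g$ is evaluated only near the origin.

Let the current line have angle $\vartheta$. Let $w$ and $r$ be the coordinates of a data vector $x$ along $(\cos\vartheta,\sin\vartheta)$ and $(-\sin\vartheta,\cos\vartheta)$, and put $g_i=\partial_ig(0,0)$. One update increases $\vartheta$ by

$$\arctan\big(\gamma\,g(\gamma w^2,\gamma\|x\|^2)\,wr\big)=\gamma wr+\gamma^2wr(g_1w^2+g_2\|x\|^2)+O(\gamma^3\|x\|^6).\tag{16}$$

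Since $\partial_\vartheta(wr)=r^2-w^2$, the increment over a pair is $\Delta=\gamma P_1+\gamma^2P_2+O(\gamma^3(1+\|\zeta\|)^6)$, where

$$P_1=w_1r_1+w_2r_2,\qquad P_2=w_1r_1(r_2^2-w_2^2)+\sum_{i=1}^2w_ir_i\big(g_1w_i^2+g_2\|x^{(i)}\|^2\big).$$

Here $w_i,r_i$ are the coordinates of $x^{(i)}$ at the angle held before the pair. The matrix $\sum_i\mathbb E\,x^{(i)}x^{(i)T}$ is a multiple of the identity, so $\mathbb EP_1=0$. At $\zeta=0$, substitution gives $P_2=-(\kappa/4)\sin4\vartheta$.

Define two centers: $0$ and $\pi/2$ if $\kappa>0$, or $\pi/4$ and $3\pi/4$ if $\kappa<0$. Start one run at each center, and let $y$ be the angle of a run minus its center. Conditionally on $y$,

$$\mathbb E\Delta=-\tfrac14|\kappa|\gamma^2\sin4y+O(\gamma^2\sigma+\gamma^3).\tag{17}$$

The left side of (16) has $x$-gradient $O(\gamma\|x\|)$ and $\vartheta$-derivative $O(\gamma\|x\|^2)$. Projection onto a ball is 1-Lipschitz, so $\|\nabla_z\Delta\|\le C\gamma\sigma(1+\sigma\|z\|)$. For a Lipschitz function $\Delta$ of a standard Gaussian vector, the Maurey–Pisier inequality (Pisier, 1986) states that

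$$\mathbb Ee^{\mu(\Delta-\mathbb E\Delta)}\le\mathbb E\exp\big(\pi^2\mu^2\|\nabla_z\Delta\|^2/8\big).$$

For $|\mu|\le\sigma^{-2}$ and small $\gamma_0$, the right side is at most $e^{C\mu^2\gamma^2\sigma^2}$. Hence

$$\mathbb E\cosh\big(\mu(y+\Delta)\big)\le e^{C\mu^2\gamma^2\sigma^2}\cosh\big(\mu(y+\mathbb E\Delta)\big).\tag{18}$$

Take $\mu=c_1/\sigma^2$ with $c_1$ small, and then take $\sigma_0$ small enough that $\mu\pi/32\ge1$.

If $\pi/16\le|y|\le\pi/8$, then by (17) the drift points toward zero and has size between $|\kappa|\gamma^2/8$ and $\pi/32$. The slope of $\log\cosh$ is at least $1/2$ on $[1,\infty)$. So the right side of (18) is at most

$$\exp\big(C\mu^2\gamma^2\sigma^2-\mu|\kappa|\gamma^2/16\big)\cosh(\mu y)\le\cosh(\mu y).$$

If $|y|\le\pi/16$, the expected increase of $\cosh(\mu y)$ is at most

$$(e^{C\mu\gamma^2}-1)\cosh(\mu\pi/16)\le C\gamma^2e^{3\pi\mu/32}.$$

Stop when $|y|$ first exceeds $\pi/8$ at the end of a pair. By optional stopping and Markov's inequality, this happens by time $T$ with probability at most

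$$\frac{1+CT\gamma^2e^{3\pi\mu/32}}{\cosh(\mu\pi/8)}\le C(1+\gamma^2T)\,e^{-\pi\mu/32}.$$

Apply this bound to both runs. If neither has stopped, their angles differ by an amount in $[\pi/4,3\pi/4]$, so their distance is at least $1/\sqrt2$. □
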